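# The Exact Second-Order Privacy Leakage under General Distortion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset of $n$ i.i.d. entries is to be released with the least possible mutual information about its private features. Utility is enforced by a bound on either the expected cost of the distortion or its complementary CDF. Kalantari, Kosut and Sankar found the limiting leakage per entry in both problems and left the second-order behavior open. We determine the exact coefficient of $n^{-1/2}$ in both. It is given by an optimal transport problem between a Gaussian vector and the limiting law of the distortion, and it can have either sign. The single-letter leakage function need not be differentiable, and its optimizer need not be unique. For step constraints satisfying a non-degeneracy condition, the remainder is $O(1/n)$, so the total leakage is determined up to a constant. We also give a Gaussian approximation with error $O(n^{-1}\log n)$ uniformly over all constraints, and show that this order is best possible.

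## I. Introduction

Let $(X^n,Y^n)$ be a table of $n$ independent rows with common law $P_{X,Y}$, in which $X$ is a useful feature and $Y$ a sensitive one. A mechanism publishes $\hat X^n$, and thereby incurs the leakage $I(Y^n;\hat X^n)$ and the distortion $\bar d=\frac1n\sum_j d(X_j,\hat X_j)$. Kalantari, Kosut and Sankar [1] studied two ways of trading these off:

$$L^{(G)}(n,t,f)=\min\Big\{\tfrac1n I(Y^n;\hat X^n):\ \mathbb E f(\bar d)\le t\Big\},\tag{1}$$

$$L^{(G)}(n,g)=\min\Big\{\tfrac1n I(Y^n;\hat X^n):\ \mathbb P[\bar d>D]\le g(D)\ \ \forall D\Big\}.\tag{2}$$

Both minima range over general mechanisms, which need not be memoryless.

Let $L$ be the single-letter leakage function, and let $\rho_g$ be the law with complementary CDF $g$. The main results of [1], Theorems 2 and 4 there, are

$$L^{(G)}(n,t,f)\to (L\circ f^{-1})^{**}(t),\qquad L^{(G)}(n,g)\to\int L\,d\rho_g,\tag{3}$$

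where $**$ denotes the lower convex envelope. The conclusion of [1] poses the second-order behavior of both quantities as an open problem.

The limits (3) are attained by drawing a distortion level independently of the data. A mechanism can do better by assigning the demanding levels to those datasets for which they cost the least leakage. We compute the effect of the best such assignment.

### A. Contributions

- We find the exact $n^{-1/2}$ term of (1) when the limiting leakage is positive (Theorem 1). Beyond the assumptions of [1], we need only that $f$ have one-sided derivatives, possibly infinite, at finitely many points.
- We find the exact $n^{-1/2}$ term of (2) for every $g$ (Theorem 2). The remainder is $O(n^{-1}\log n)$ for piecewise Lipschitz $g$ whose jumps avoid a finite set.
- For step functions $f$ and $g$, we give a condition under which the remainder is $O(1/n)$ (Theorem 3). For Hamming distortion and a source of full support, it holds at all but finitely many distortion levels.
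- We approximate the optimal leakage to within $O(n^{-1}\log n)$, uniformly over all monotone constraints on the law of $\bar d$ (Theorem 4).

The expansions also cover mechanisms that cannot see $Y^n$.

### B. Related Work

For step functions $g$, Lemma 1 of [1] bounds the error in (3) from above by $O(\sqrt{\log n/n})$ and from below by a vanishing sequence. The earlier paper [2] treats a single excess-distortion constraint. It is tight to second order for memoryless mechanisms and gives bounds on the second-order term for general ones.

The closest exact result is due to Kostina, Polyanskiy and Verdú [3]. For $X=Y$ and the single constraint $\mathbb P[\bar d>D]\le\epsilon$, they show under regularity conditions that the least mutual information is

$$(1-\epsilon)nR(D)-\sqrt{nV(D)}\,\varphi(Q^{-1}(\epsilon))+O(\log n),\tag{4}$$

where $R$ and $V$ are the rate-distortion and rate-dispersion functions. The idea of spending the error probability on the most informative sequences is theirs, and our transport problem generalizes it. Logarithmic terms for the related problem of expected codeword length are found in [4], [5]. Nonlinear constraints appear in source coding in [7] and, to second order, in Gaussian channel coding in [8].

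Several of our tools have precedents. The tilted leakage defined below extends the tilted information of [9], [10], and differentiating with respect to the source law follows [11]. Conditioning on types is used in [3, Remark 3], and conditioning on a distortion bin in [1]. Test channels that depend on the Gaussian fluctuation of the type are developed in [12]. For $X=Y$, optimal channels under a hard constraint are obtained by conditioning on a distortion ball; see [6]. Our perturbation arguments follow Danskin [13].

Section II sets up the problem, Section III states the results, Section IV gives examples, and Section V contains the proofs.

### C. Notation

Logarithms are natural. We write $D_{\rm KL}$ for divergence, $H_b$ for binary entropy, and $\varphi$ and $Q$ for the standard normal density and tail. The inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the $\ell_1$ norm. We set $\infty\cdot0=0$. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

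## II. Problem Definition and Preliminaries

All alphabets are finite. The mechanism observes $S^n$, where $S=(X,Y)$ as in [1], or $S=X$. In either case $Y^n-S^n-\hat X^n$ is a Markov chain. Let $\mu$ be the law of $S$, let $\mathcal S$ be its support, and let $T_n$ be the type of $S^n$. We write $d(s,\hat x)$ for $d(x,\hat x)$.

After a shift, $d$ takes values in $\mathcal D=[0,D_{\max}]$, with $D_{\max}>0$. We assume throughout that each $s$ has a letter $\hat x_0(s)$ of zero distortion. This is the hypothesis of [1, Theorem 4] that $L$ is finite on all of $\mathcal D$.

**Definition 1 (Leakage under a Monotone Constraint).** A *monotone constraint* is a nonempty set $\mathcal C$ of laws on $\mathcal D$ that contains every law stochastically smaller than one of its members. We write $L^{(G)}(n,\mathcal C)$ for the infimum of $\frac1nI(Y^n;\hat X^n)$ over mechanisms under which the law of $\bar d$ lies in $\mathcal C$.

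In (1), $f:\mathcal D\to[0,\infty)$ is non-decreasing and left-continuous, and the constraint is $\mathcal C_t=\{\rho:\int f\,d\rho\le t\}$. In (2), $g:\mathcal D\to[0,1]$ is non-increasing and right-continuous. The constraint then consists of the laws dominated by $\rho_g$, where $\rho_g((D,D_{\max}])=g(D)$ for $D<D_{\max}$.

**Definition 2 (Single-Letter Leakage).** Given a law $\nu$ on $\mathcal S$ and a channel $W(\hat x|s)$, let $I(\nu,W)$, $d(\nu,W)$ and $\nu_Y$ denote $I(Y;\hat X)$, $\mathbb E\,d(S,\hat X)$ and the law of $Y$ under $\nu(s)P_{Y|S}(y|s)W(\hat x|s)$. For $D\ge0$ and $\beta\in[0,\infty]$, set

$$L(\nu,D)=\min_{W:\,d(\nu,W)\le D}I(\nu,W),\qquad F(\nu,\beta)=\min_W\{I(\nu,W)+\beta d(\nu,W)\}.$$

We abbreviate $L(D)=L(\mu,D)$ and $F(\beta)=F(\mu,\beta)$. Their minimizers are called *optimal at $D$* and *$\beta$-optimal*, respectively.

The function $L$ is convex, non-increasing and continuous. Its smallest zero $D_0$ is less than $D_{\max}$, as a constant output shows, and $L$ is strictly decreasing on $[0,D_0]$. By convex duality,

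$$L(D)=\max_{\beta\in[0,\infty]}\{F(\beta)-\beta D\}.$$

Let $\mathcal B(D)$ be the set of maximizers. For $D>0$ it is the interval $[\beta_l(D),\beta_u(D)]$, where $-\beta_l$ and $-\beta_u$ are the right and left derivatives of $L$. We call $D>0$ a *kink* if $\beta_l(D)<\beta_u(D)$. If $W$ is optimal at $D$ and $\beta\in\mathcal B(D)$, then $W$ is $\beta$-optimal, and $d(\mu,W)=D$ unless $\beta=0$.

**Definition 3 (Tilted Leakage).** Under $(\mu,W)$, let $\imath_W(y,\hat x)=\log\frac{P_{Y|\hat X}(y|\hat x)}{P_Y(y)}$ and

$$a_W(s)=\mathbb E[\imath_W(Y,\hat X)\mid S=s],\qquad b_W(s)=\mathbb E[d(S,\hat X)\mid S=s].$$

The *tilted leakage* is $\jmath_\beta=a_W+\beta b_W$, where $W$ is $\beta$-optimal. It satisfies $\langle\jmath_\beta,\mu\rangle=F(\beta)$.

**Definition 4 (Regular and Concealed Levels).** A level $D\in(0,D_0]$ is *regular* if, under some channel optimal at $D$, the variable $d(S,\hat X)$ is not a function of $S$. It is *concealed* if, under some such channel, $d(S,\hat X)$ is neither a function of $S$ nor a function of $(Y,\hat X)$. The levels $D=0$ and $D>D_0$ count as both regular and concealed.

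**Lemma 1.**

(i) The vector $\jmath_\beta$ does not depend on the choice of $W$, and it is continuous in $\beta\in[0,\infty]$.

(ii) For all $\nu$ and $\beta$,
$$\langle\jmath_\beta,\nu\rangle\le F(\nu,\beta)+D_{\rm KL}(\nu_Y\|P_Y)\le\langle\jmath_\beta,\nu\rangle+D_{\rm KL}(\nu\|\mu).\tag{5}$$

(iii) All but finitely many levels are regular. At a regular level $D>0$, the function $L$ is differentiable and $\beta_l(D+h)=\beta_l(D)+O(h)$. In particular, there are finitely many kinks.

If $D$ is not a kink, then $\jmath_\beta$ is the same for all $\beta\in\mathcal B(D)$; for $D=0$ this holds because $b_W=0$. We call this vector $\jmath^D$. It vanishes for $D>D_0$. At a kink, $\jmath_\beta=a^D+\beta b^D$ on $\mathcal B(D)$, where $(a^D,b^D)=(a_W,b_W)$ for any $W$ optimal at $D$.

**Definition 5 (Gaussian Transport Value).** Let $Z$ be the centered Gaussian vector in $\mathbb R^{\mathcal S}$ with covariance $\operatorname{diag}(\mu)-\mu\mu^{\mathsf T}$. For a law $\rho$ on $\mathcal D$, define

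$$c(z,D)=\max_{\beta\in\mathcal B(D)}\langle\jmath_\beta,z\rangle,\qquad \Gamma(\rho)=\inf\mathbb E\,c(Z,D),\tag{6}$$

where the infimum is over all couplings of $Z$ with $D\sim\rho$.

The entries of $Z$ sum to zero, and $\langle w,Z\rangle$ has variance $\operatorname{Var}w(S)$. Away from kinks, $c(z,D)=\langle\jmath^D,z\rangle$.

## III. Main Results

### A. Distortion Cost Constraint

Write the envelope in (3) as $L^*(t)=\min_{\rho\in\mathcal C_t}\int L\,d\rho$. The minimum is attained because $f$ is lower semicontinuous, and it is positive exactly when $t<f(D_0)$. Let $\mathcal R$ be the set of minimizers, and let $\mathcal M=-\partial L^*(t)$ be the interval of Lagrange multipliers.

Put $f'(D;h)=hf'_+(D)$ for $h\ge0$ and $f'(D;h)=hf'_-(D)$ for $h<0$, where $f'_\pm$ are the one-sided derivatives. Define $c_\lambda(z,D)=c(z,D)$ if $D$ is not a kink, and at a kink define

$$c_\lambda(z,D)=\min\big\{c(z,D),\ \langle a^D,z\rangle+\lambda f'(D;\langle b^D,z\rangle)\big\}.\tag{7}$$

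**Theorem 1.** Let $f(0)<t<f(D_0)$. Suppose that $f'_\pm$ exist in $[0,\infty]$ at each kink that is an atom of a law in $\mathcal R$. Then

$$L^{(G)}(n,t,f)=L^*(t)+\frac{\Gamma(t,f)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),\qquad\Gamma(t,f)=\sup_{\lambda\in\mathcal M}\inf\mathbb E\,c_\lambda(Z,D),\tag{8}$$

where the infimum is over all couplings of $Z$ with a variable $D$ whose law lies in $\mathcal R$. If no law in $\mathcal R$ charges a kink, the hypothesis on $f'_\pm$ is empty and $\Gamma(t,f)=\inf_{\rho\in\mathcal R}\Gamma(\rho)$.

*Proof sketch:* Theorem 4 below turns (1) into a small perturbation of the program defining $L^*(t)$, and we differentiate its value. The two terms in (7) correspond to holding the distortion fixed as the type fluctuates and to holding the channel fixed. See Section V-C.

**Remark 1.** Let $\rho$ have masses $1-p$ and $p$ at levels $D_1$ and $D_2$ that are not kinks. It is optimal to use $D_1$ on a lower tail of $\langle\jmath^{D_1}-\jmath^{D_2},Z\rangle$, which gives

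$$\Gamma(\rho)=-\sqrt{\operatorname{Var}\big[\jmath^{D_1}(S)-\jmath^{D_2}(S)\big]}\;\varphi(Q^{-1}(p)).\tag{9}$$

This is the coefficient in (8) whenever $\mathcal R$ consists of one such law.

### B. Complementary CDF Bound

**Theorem 2.** For every $g$,

$$L^{(G)}(n,g)=\int L\,d\rho_g+\frac{\Gamma(\rho_g)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).\tag{10}$$

If $\rho_g$ is the sum of a measure with bounded density and finitely many atoms at regular levels, the remainder is $O(n^{-1}\log n)$.

*Proof sketch:* The constraint fixes the law of the target distortion but leaves its dependence on the type free. Linearizing in the type gives (6). See Section V-D.

**Remark 2.** The constraint $\mathbb P[\bar d>D_1]\le\epsilon$ corresponds to $D_2=D_{\max}$ and $p=\epsilon$ in (9). For $X=Y$ and regular $D_1$, this recovers (4). If $\rho_g$ charges no kink, the independent coupling shows that $\Gamma(\rho_g)\le0$. Example 3 shows that a kink can reverse the sign.

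### C. Step Constraints

**Theorem 3.** Suppose that $f$ in Theorem 1, or $g$ in Theorem 2, takes finitely many values and jumps only at concealed levels. Then the remainder in (8), respectively (10), is $O(1/n)$.

If $S=(X,Y)$, $P_{X,Y}$ has full support and $d$ is the Hamming distortion on $\hat{\mathcal X}=\mathcal X$, then every regular level is concealed.

*Proof sketch:* We condition a memoryless mechanism to have total distortion in a window of constant width. This costs $\frac12\log n$ in divergence. At a concealed level, the pair $(Y^n,\hat X^n)$ locates the total distortion only to within order $\sqrt n$, and only $O(1)$ of the cost appears in the leakage. See Section V-E.

### D. Auxiliary Result

Theorems 1 and 2 rest on an approximation that needs none of their hypotheses. For $v\in\mathbb R^{\mathcal S}$ and $\eta>0$, let

$$\ell(v,D)=\max_{\beta\in[0,\infty]}\{F(\beta)-\beta D+\langle\jmath_\beta,v\rangle\},\qquad\Lambda_\eta(\mathcal C)=\inf\mathbb E\,\ell(\eta Z,D),\tag{11}$$

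where the infimum is over all couplings of $Z$ with a variable $D$ whose law lies in $\mathcal C$.

**Theorem 4.** There is a constant $C$, depending only on the source and on $d$, such that for all $n\ge2$ and every monotone constraint $\mathcal C$,

$$\big|L^{(G)}(n,\mathcal C)-\Lambda_{1/\sqrt n}(\mathcal C)\big|\le C\,\frac{\log n}{n}.$$

*Proof sketch:* Revealing the joint type changes the total leakage by $O(\log n)$. Lemma 1 replaces $L(T_n,D)$ by $\ell(T_n-\mu,D)$, and a coupling replaces $T_n-\mu$ by $Z/\sqrt n$. See Section V-B.

**Remark 3.** Since the bound is uniform, the constraint may depend on $n$ and may combine any number of cost and CDF bounds.

## IV. Illustration of Results

### A. Doubly Symmetric Binary Source

Let $X$ be a fair bit and $Y$ its output through a binary symmetric channel with crossover probability $q\in(0,\frac12)$. Take $S=(X,Y)$ and Hamming distortion. By [1, Lemma 2], $L(D)=\log2-H_b(q+D)$ for $D\le D_0=\frac12-q$. An optimal channel flips $X$ with probability $D/(1-q)$ when $X=Y$, and never flips it otherwise. Every level is therefore concealed, and for $D\le D_0$,

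$$\jmath^D(x,y)=\log\big(2(1-q-D)\big)-\beta(D)\mathbf 1(x\ne y),\qquad\beta(D)=\log\frac{1-q-D}{q+D}.$$

**Example 1.** Let $f(D)=w_1\mathbf 1(D>D_1)+w_2\mathbf 1(D>D_2)$, as in [1, Example 2]. Suppose that $D_1<D_2<D_0$, $w_2L(D_1)>(w_1+w_2)L(D_2)$ and $p=t/w_1\in(0,1)$. Then (9) and Theorem 3 give

$$L^{(G)}(n,t,f)=(1-p)L(D_1)+pL(D_2)-\sqrt{\frac{q(1-q)}n}\,\big(\beta(D_1)-\beta(D_2)\big)\varphi(Q^{-1}(p))+O\Big(\frac1n\Big).$$

**Example 2.** Let $g$ be arbitrary. Extending $\beta$ by zero beyond $D_0$, we have $\beta(D)=\int_0^{D_0}\frac{\mathbf 1(D\le u)}{(q+u)(1-q-u)}\,du$. The coupling in which $D$ is a non-increasing function of $\sum_{x\ne y}Z(x,y)$ is optimal for all the indicators at once. Hence

$$\Gamma(\rho_g)=-\sqrt{q(1-q)}\int_0^{1/2-q}\frac{\varphi(Q^{-1}(g(u)))}{(q+u)(1-q-u)}\,du.$$

The remainder in (10) is $O(1/n)$ for every step function, and $O(n^{-1}\log n)$ for the soft steps of [1, Example 6].

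### B. Sign of the Coefficient and Size of the Remainder

**Example 3.** Let $Y$ be a fair bit, and let $V\in\{1,2\}$ be independent of $Y$ with $\mathbb P[V=1]=p\in(0,\frac12)$. Take $X=(Y,V)$, a binary output, and $d=V\mathbf 1(\hat X\ne Y)$. Near $D=p$,

$$L(D)=\log2-H_b\big(\min\{D,(D+p)/2\}\big).$$

The lower bound is Fano's inequality, and it is attained by flipping entries with $V=1$ first.

Thus $p$ is a kink, with $\mathcal B(p)=[\beta_0/2,\beta_0]$ and $\beta_0=\log\frac{1-p}p$. On this interval, $\jmath_\beta=\log(2-2p)+(\beta-\beta_0)\mathbf 1(V=1)$. Hence $c(Z,p)=\frac{\beta_0}2\max\{-\xi,0\}$ with $\xi\sim N(0,p(1-p))$. For the constraint $\mathbb P[\bar d>p]\le\epsilon$ with $\epsilon<\frac12$, we obtain

$$\Gamma(\rho_g)=\frac{\beta_0}2\sqrt{p(1-p)}\,\big[\varphi(0)-\varphi(Q^{-1}(\epsilon))\big]>0.$$

The limit is approached from above, so no formula of the form (4) can hold for all privacy problems.

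**Example 4.** Let $X=Y$ be a fair bit with Hamming distortion, and require $\bar d\le D_1$ almost surely, where $0<D_1<\frac12$. By symmetry each $\jmath_\beta$ is a constant vector, so $\Lambda_\eta=L(D_1)$.

Let $N$ be the size of a Hamming ball of radius $nD_1$. Then $H(X^n|\hat X^n)\le\log N$, with equality for additive noise uniform on the ball. Therefore

$$nL^{(G)}(n,g)=n\log2-\log N=nL(D_1)+\tfrac12\log n+O(1).$$

So the error order in Theorem 4 is sharp, and "concealed" cannot be replaced by "regular" in Theorem 3.

## V. Proofs

We begin with a central limit theorem in Wasserstein distance.

**Lemma 2 (Bonis [14, Theorem 1]).** Let $U_1,U_2,\dots$ be i.i.d. centered random vectors in $\mathbb R^m$ with identity covariance and finite fourth moment. The quadratic Wasserstein distance between the law of $n^{-1/2}\sum_{j\le n}U_j$ and the standard Gaussian law is at most $C/\sqrt n$, where $C$ depends only on the law of $U_1$.

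After a linear change of coordinates on $\{v:\sum_sv(s)=0\}$, this yields a coupling with

$$\mathbb E\|T_n-\mu-Z/\sqrt n\|\le C/n.\tag{12}$$

We always generate $Z$ from $T_n$ and fresh randomness. Bounding divergence by $\chi^2$ gives $\mathbb E\,D_{\rm KL}(T_n\|\mu)\le|\mathcal S|/n$, and hence $\mathbb E\|T_n-\mu\|^2\le C/n$.

We also use a change of measure. Let $P$ be an i.i.d. law of $(S^n,Y^n,\hat X^n)$, let $\imath$ be its single-letter information density between $Y$ and $\hat X$, and let $R\ll P$. Since $I_R(Y^n;\hat X^n)\le D_{\rm KL}(R_{Y^n\hat X^n}\|P_{Y^n}\times P_{\hat X^n})$,

$$I_R(Y^n;\hat X^n)\le D_{\rm KL}(R_{Y^n\hat X^n}\|P_{Y^n\hat X^n})+\mathbb E_R\sum_j\imath(Y_j,\hat X_j).\tag{13}$$

### A. Proof of Lemma 1

For any channel $W$, let $P^\nu$ be the joint law induced by $(\nu,W)$. Then

$$\begin{aligned}I(\nu,W)+D_{\rm KL}(\nu_Y\|P_Y)&=\langle a_W,\nu\rangle+D_{\rm KL}\big(P^\nu_{Y|\hat X}\,\|\,P^\mu_{Y|\hat X}\mid P^\nu_{\hat X}\big)\\&\le\langle a_W,\nu\rangle+D_{\rm KL}(\nu\|\mu),\end{aligned}\tag{14}$$

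by the chain rule and $D_{\rm KL}(P^\nu\|P^\mu)=D_{\rm KL}(\nu\|\mu)$. Fix a $\beta$-optimal $W$ and define $\jmath_\beta$ from it. Adding $\beta d(\nu,W)$ to (14) gives the upper bound in (5).

The middle expression in (5) is the minimum of

$$-H(Y|\hat X)-\mathbb E\log P_Y(Y)+\beta\,\mathbb E\,d(S,\hat X)\tag{15}$$

over joint laws of $(S,\hat X)$ with first marginal $\nu$. Since (15) is convex in the joint law, the function

$$\Psi(\nu)=F(\nu,\beta)+D_{\rm KL}(\nu_Y\|P_Y)-\langle\jmath_\beta,\nu\rangle$$

is convex, and $\Psi(\mu)=0$. For small $h>0$, the vector $\nu_h=\mu-h(\nu-\mu)$ is a probability law, and the upper bound gives $\Psi(\nu_h)\le O(h^2)$. By convexity, $0\le h\Psi(\nu)+\Psi(\nu_h)$. Dividing by $h$ and letting $h\to0$ gives $\Psi(\nu)\ge0$, which proves (ii). By data processing, (5) implies

$$|F(\nu,\beta)-\langle\jmath_\beta,\nu\rangle|\le D_{\rm KL}(\nu\|\mu).\tag{16}$$

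Apply (16) to $\nu=(1-h)\mu+h\delta_s$. It shows that $\jmath_\beta(s)$ is within $h/\mu(s)$ of $[F(\nu,\beta)-(1-h)F(\beta)]/h$, uniformly in $\beta$. This quotient does not involve $W$. It is also continuous on $[0,\infty]$: the function $F(\nu,\cdot)$ is Lipschitz on $[0,\infty)$, and it is continuous at $\infty$ because limit points of its minimizers have zero distortion. Letting $h\to0$ proves (i).

Part (iii) is trivial for $D>D_0$. Let $W$ be optimal at $D\in(0,D_0]$, so that $d(\mu,W)=D$. If $D$ is not regular, then $D=\mathbb E\,d(S,\phi(S))$ for some map $\phi:\mathcal S\to\hat{\mathcal X}$. There are finitely many such values.

If $D$ is regular, we can choose $W$, a letter $s_0$, and two letters in the support of $W(\cdot|s_0)$ with different distortions. Moving a little mass between them preserves the support, so the mutual information varies smoothly. Thus $L(D+h)\le u(h)$ near $h=0$, for a smooth $u$ with $u(0)=L(D)$. Every $\beta\in\mathcal B(D)$ must then equal $-u'(0)$. The convex function $r(h)=L(D+h)-L(D)+\beta h$ satisfies $0\le r(h)\le Ch^2$, so its one-sided derivatives at $h$ have modulus at most $r(2h)/|h|=O(h)$. ∎

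We record three consequences. First, $J=\max_{\beta,s}|\jmath_\beta(s)|$ is finite, and $\ell$ is $J$-Lipschitz in $v$. Second, (16) and convex duality for $L(\nu,\cdot)$ give

$$|L(\nu,D)-\ell(\nu-\mu,D)|\le D_{\rm KL}(\nu\|\mu).\tag{17}$$

Third, (5) and (14) give, for all $W$, $\nu$ and $\beta$,

$$\langle\jmath_\beta,\nu\rangle\le\langle a_W,\nu\rangle+\beta d(\nu,W)+D_{\rm KL}(\nu\|\mu).\tag{18}$$

### B. Proof of Theorem 4

The converse uses the following lemma.

**Lemma 3.** Let $B$ take finitely many values in $[0,\infty]$, and let $Y^n-S^n-(\hat X^n,B)$ be a Markov chain. Then
$$I(Y^n;\hat X^n)\ge n\,\mathbb E\big[\langle\jmath_B,T_n\rangle-B\bar d\,\big]-H(B).$$

*Proof.* Since $H(Y^n|\hat X^n)\le H(B)+\sum_jH(Y_j|\hat X_j,B)$,

$$I(Y^n;\hat X^n)\ge\sum_j\big[-\mathbb E\log P_Y(Y_j)-H(Y_j|\hat X_j,B)\big]-H(B).$$

Given $B=\beta$ and $(S_j,\hat X_j)$, the law of $Y_j$ is still $P_{Y|S}(\cdot|S_j)$. So (15) and the lower bound in (5) apply conditionally on $B=\beta$. Averaging over $B$ shows that the $j$th bracket is at least $\mathbb E[\jmath_B(S_j)-B\,d(S_j,\hat X_j)]$. ∎

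**Achievability:** Fix a coupling $(Z,D)$ allowed in (11). The mechanism generates $Z$ as in (12), and then $D$ from $Z$. Among the joint types on $\mathcal S\times\hat{\mathcal X}$ with marginal $T_n$ and distortion at most $D$, it picks a type $\tau$ minimizing the single-letter leakage $I_\tau(Y;\hat X)$. It outputs a uniformly random sequence having joint type $\tau$ with $S^n$. Since $\bar d\le D$, the mechanism is feasible.

Let $W$ attain $L(T_n,D)$. Round each count $nT_n(s)W(\hat x|s)$ down, and give the leftover counts to $\hat x_0(s)$. This does not increase the distortion, and it changes the joint law by $O(1/n)$. Continuity of entropy [16, Theorem 17.3.3] then gives $I_\tau(Y;\hat X)\le L(T_n,D)+Cn^{-1}\log n$.

Let $K=|\mathcal S||\hat{\mathcal X}|$. Given $\tau$, the pair $(S^n,\hat X^n)$ is uniform on its type class, so its divergence from $\tau^n$ is at most $K\log(n+1)$. By (13) and data processing, the leakage given $\tau$ is at most $nI_\tau(Y;\hat X)+K\log(n+1)$. Also $H(\tau)\le K\log(n+1)$. Using (17) and (12), we conclude that

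$$\tfrac1nI(Y^n;\hat X^n)\le\mathbb E\,L(T_n,D)+C\tfrac{\log n}n\le\mathbb E\,\ell(Z/\sqrt n,D)+C\tfrac{\log n}n.$$

**Converse:** Given a feasible mechanism, let $B$ attain the maximum in $\ell(T_n-\mu,\bar d)$. We may take $B$ to be a function of the joint type, so $H(B)\le K\log(n+1)$. By Lemma 3 and (12),

$$\tfrac1nI(Y^n;\hat X^n)\ge\mathbb E\,\ell(Z/\sqrt n,\bar d)-C\tfrac{\log n}n\ge\Lambda_{1/\sqrt n}(\mathcal C)-C\tfrac{\log n}n.$$

None of the constants depends on $\mathcal C$. ∎

### C. Proof of Theorem 1

Put $\Delta_\eta(z,D)=[\ell(\eta z,D)-L(D)]/\eta$. Both $\Delta_\eta$ and $c$ are $J$-Lipschitz in $z$ and vanish at $z=0$. Moreover,

$$\Delta_\eta(z,D)\ge c(z,D),\qquad\lim_{\eta\to0}\Delta_\eta(z,D)=c(z,D).\tag{19}$$

The inequality follows by restricting the maximum in (11) to $\mathcal B(D)$. For the limit, let $\beta_\eta$ be a maximizer, so that $\Delta_\eta(z,D)\le\langle\jmath_{\beta_\eta},z\rangle$ and $F(\beta_\eta)-\beta_\eta D\to L(D)$. The function $F(\beta)-\beta D$ is jointly upper semicontinuous, so every limit point of $\beta_\eta$ lies in $\mathcal B(D)$. Lemma 1(i) completes the proof of (19).

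Write $\Lambda_\eta(t)=\Lambda_\eta(\mathcal C_t)$. By Theorem 4, it suffices to prove that $[\Lambda_\eta(t)-L^*(t)]/\eta\to\Gamma(t,f)$ as $\eta\to0$. Mixing couplings shows that $\Lambda_\eta$ and $L^*$ are convex on $[f(0),\infty)$. They are non-increasing and differ by at most $\eta J\,\mathbb E\|Z\|$.

Let $\lambda\in\mathcal M$. Then $\lambda>0$, because $L^*(t)>0=L^*(f(D_0))$. Since $L(D)\ge L^*(f(D))$, the subgradient inequality gives

$$e(D):=L(D)+\lambda(f(D)-t)-L^*(t)\ge0.$$

Integrating shows that $e=0$ almost surely under every $\rho\in\mathcal R$. A kink charged by such a law is therefore an interior minimum of $e$, and at that kink

$$\lambda f'_+(D)\ge\beta_l(D),\qquad\lambda f'_-(D)\le\beta_u(D).\tag{20}$$

In particular, $f'_-(D)$ is finite and $|c_\lambda(z,D)|\le C\|z\|$ there.

**Achievability:** Choose $\lambda_\eta\in-\partial\Lambda_\eta(t)$. For every $\mathcal D$-valued variable $D'$ coupled with $Z$, feasible or not,

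$$\Lambda_\eta(t)\le\mathbb E\,\ell(\eta Z,D')+\lambda_\eta(\mathbb Ef(D')-t).\tag{21}$$

Since $\Lambda_\eta\to L^*$ uniformly and $t>f(0)$, the $\lambda_\eta$ stay bounded and their limit points lie in $\mathcal M$. Pass to a sequence $\eta\to0$ that attains the upper limit of $[\Lambda_\eta(t)-L^*(t)]/\eta$ and along which $\lambda_\eta\to\lambda\in\mathcal M$.

Fix $r>0$ and a coupling $(Z,D)$ with the law of $D$ in $\mathcal R$. Let $A$ be the event that $D$ is a kink, $\|Z\|\le r$, and the second term in (7) is strictly smaller than the first. On $A$, put $\xi=\langle b^D,Z\rangle$ and $D'=D+\eta\xi$. Elsewhere put $D'=D$.

On $A$, for small $\eta$, we have $D'=d(\mu+\eta Z,W)$ with $W$ optimal at $D$. Hence (18) gives

$$\ell(\eta Z,D')\le L(D)+\eta\langle a^D,Z\rangle+O(\eta^2).$$

Also $[f(D')-f(D)]/\eta\to f'(D;\xi)$ boundedly on $A$, since there are finitely many kinks and the one-sided derivatives in use are finite. Substitute these facts, (19) and $\mathbb Ef(D)\le t$ into (21) to obtain

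$$\limsup_{\eta\to0}\frac{\Lambda_\eta(t)-L^*(t)}\eta\le\mathbb E\big[c_\lambda(Z,D)\mathbf 1_A+c(Z,D)\mathbf 1_{A^c}\big].$$

Letting $r\to\infty$ and minimizing over the coupling bounds the left side by $\Gamma(t,f)$.

**Converse:** Fix $\lambda\in\mathcal M$ and a sequence $\eta_k\to0$ attaining the lower limit. Let $(Z_k,D_k)$ be couplings within $\eta_k^2$ of optimal for $\Lambda_{\eta_k}(t)$. Then

$$\frac{\Lambda_{\eta_k}(t)-L^*(t)}{\eta_k}+\eta_k\ge\mathbb E\psi_k,\qquad\psi_k=\Delta_{\eta_k}(Z_k,D_k)+\frac{e(D_k)}{\eta_k}.$$

By tightness and Skorokhod's representation theorem, we may assume that $(Z_k,D_k)\to(Z,D)$ almost surely. The law of $D$ lies in $\mathcal R$, because $L$ is continuous and $f$ is lower semicontinuous. Since $\psi_k+J\|Z_k\|\ge0$ and $\mathbb E\|Z_k\|=\mathbb E\|Z\|$, Fatou's lemma reduces the converse to

$$\liminf_k\psi_k\ge c_\lambda(Z,D)\quad\text{almost surely.}\tag{22}$$

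Choose $\beta_k\in\mathcal B(D_k)$. By (19),

$$\psi_k\ge\langle\jmath_{\beta_k},Z_k\rangle+e(D_k)/\eta_k.\tag{23}$$

The limit points of $\beta_k$ lie in $\mathcal B(D)$ and $e\ge0$, so (22) holds when $D$ is not a kink.

Now let $D$ be a kink, which we may assume is charged by the limit law. Put $\xi=\langle b^D,Z\rangle$ and $h_k=(D_k-D)/\eta_k$. It suffices to treat subsequences along which $h_k\to h\in[-\infty,\infty]$.

- *$h$ is finite.* Restricting (11) to $\mathcal B(D)$ and using $e(D)=0$ gives
$$\liminf_k\psi_k\ge\langle a^D,Z\rangle+\max_{\beta\in\mathcal B(D)}\beta(\xi-h)+\lambda f'(D;h).$$
Where it is finite, the right side is piecewise linear in $h$, with breakpoints $0$ and $\xi$. By (20), it does not decrease as $h$ moves outward from these points. Its minimum is therefore attained at $0$ or $\xi$, and equals (7).

- *$h=+\infty$.* Here $\beta_k\to\beta_l(D)$. The nonnegative term $e(D_k)/\eta_k=h_k\,e(D_k)/(D_k-D)$ tends to $\infty$ unless $\lambda f'_+(D)=\beta_l(D)$. In that case (23) gives $\liminf\psi_k\ge\langle a^D,Z\rangle+\beta_l(D)\xi$. This is the second term of (7) if $\xi\ge0$, and the first if $\xi<0$.

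- *$h=-\infty$.* Here $\beta_k\to\beta_u(D)$, and $e(D_k)/\eta_k\to\infty$ unless $\lambda f'_-(D)=\beta_u(D)$. In that case (23) gives $\liminf\psi_k\ge\langle a^D,Z\rangle+\beta_u(D)\xi$. This is the first term of (7) if $\xi\ge0$, and the second if $\xi<0$.

Thus (22) holds. Taking the supremum over $\lambda$ completes the proof. ∎

### D. Proof of Theorem 2

A variable dominated by $\rho_g$ can be coupled below one with law $\rho_g$, and $\ell$ is non-increasing in $D$. We may therefore take $D\sim\rho_g$ in (11), which gives

$$\Lambda_\eta=\int L\,d\rho_g+\eta\inf\mathbb E\,\Delta_\eta(Z,D).$$

For every coupling and every $r>0$,

$$0\le\mathbb E(\Delta_\eta-c)(Z,D)\le\int\sup_{\|z\|\le r}(\Delta_\eta-c)(z,D)\,\rho_g(dD)+2J\,\mathbb E\big[\|Z\|\mathbf 1(\|Z\|>r)\big].$$

By (19) and the common Lipschitz constant, the integrand tends to zero for each $D$. It is also bounded by $2Jr$. Let $\eta\to0$ and then $r\to\infty$, and apply Theorem 4, to obtain (10).

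**The remainder:** Let $0<\theta\le\frac12$, and let $\nu=\mu+v$ be a law with $|v(s)|\le\theta\mu(s)$ for all $s$. Then $D_{\rm KL}(\nu\|\mu)\le\theta^2$. Fix $D>0$ and write $\chi(\beta)=\langle\jmath_\beta,\nu\rangle-\beta D$, so that $\ell(v,D)=\max_{\beta<\infty}\chi(\beta)$.

Let $W$ be optimal at a level $D'>0$, and let $\beta'=\beta_l(D')$. Then (18) reads

$$\chi(\beta)\le\chi(\beta')+(\beta-\beta')\big(d(\nu,W)-D\big)+\theta^2.\tag{24}$$

Here $d(\nu,W)\le(1+\theta)D'$, and $d(\nu,W)\ge(1-\theta)D'$ if $\beta'>0$.

Put $\beta_1=\beta_l(\frac D{1+\theta})$ and $\beta_2=\beta_l(\frac D{1-\theta})$. Taking $D'=D/(1+\theta)$ in (24) gives $\chi(\beta)\le\chi(\beta_1)+\theta^2$ for $\beta>\beta_1$. Taking $D'=D/(1-\theta)$ gives $\chi(\beta)\le\chi(\beta_2)+\theta^2$ for $\beta<\beta_2$. On $[\beta_2,\beta_1]$, use (24) with $D'=D$. Since $\chi(\beta_l(D))\le L(D)+c(v,D)$, we obtain

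$$\ell(v,D)-L(D)-c(v,D)\le2\theta^2+\theta D\Big[\beta_l\Big(\frac D{1+\theta}\Big)-\beta_l\Big(\frac D{1-\theta}\Big)\Big].\tag{25}$$

For $D=0$, applying (18) to a channel optimal at $0$ bounds the left side by $\theta^2$.

At a regular level, the right side of (25) is $O(\theta^2)$ by Lemma 1(iii). Its last term is nonnegative, and a change of variables shows that the Lebesgue integral of this term is

$$4\theta^2\int_0^\infty D\beta_l(D)\,dD\le4\theta^2D_0L(0).$$

Under the hypothesis on $\rho_g$, the bound (25) therefore has $\rho_g$-integral $O(\theta^2)$.

Take $v=Z/\sqrt n$ and $\theta=C\sqrt{\log n/n}$, with $C$ so large that the condition on $v$ fails with probability at most $1/n$. The left side of (25) never exceeds $2J\|v\|$, so by Cauchy–Schwarz the failure event contributes $O(1/n)$. These bounds hold for every coupling, and Theorem 4 gives the claim. ∎

### E. Proof of Theorem 3

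Let $\mathcal D_*=\{D_1,\dots,D_k\}$ consist of the jump levels together with $0$ and $D_{\max}$. All these levels are concealed, so none is a kink. For a law $\rho$ on $\mathcal D_*$, put $\Phi_n(\rho)=\int L\,d\rho+\Gamma(\rho)/\sqrt n$.

**Achievability:** Fix $\rho$. We construct a mechanism with $\bar d\le D\sim\rho$ and total leakage at most $n\Phi_n(\rho)+O(1)$.

Generate $Z$ as in (12), and generate $D$ from $Z$ by a coupling within $1/\sqrt n$ of optimal in (6). Fix a small $\gamma>0$. Set $E=i$ if $D=D_i$ and $\|T_n-\mu\|\le\gamma$, and set $E=0$ otherwise. On $E=0$, release $\hat x_0(S_j)$ in each position. This event has exponentially small probability.

Now fix $i$ with $\rho(\{D_i\})>0$, and choose a channel $W$ and an event $A$ as follows.

- If $0<D_i\le D_0$, let $W$ witness that $D_i$ is concealed, and let $A=\{nD_i-D_{\max}\le n\bar d\le nD_i\}$.
- Otherwise, let $W$ be optimal at $\min\{D_i,D_0\}$, and let $A=\{\bar d\le D_i\}$.

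On $E=i$, draw $\hat X^n$ from $W^n(\cdot|S^n)$ conditioned on $A$. Let $R$ be the law of $(S^n,Y^n,\hat X^n)$ given $E=i$, and let $P$ be the i.i.d. law induced by $(\mu,W)$. Then

$$D_{\rm KL}(R\|P)\le-\log\mathbb P[E=i]-\mathbb E_R\log P(A|S^n),\tag{26}$$

and the first term is $O(1)$. We claim that

$$D_{\rm KL}(R_{Y^n\hat X^n}\|P_{Y^n\hat X^n})=O(1),\tag{27}$$

$$\mathbb E_R\sum_j\imath_W(Y_j,\hat X_j)\le n\,\mathbb E_R\big[L(D_i)+\langle\jmath^{D_i},T_n-\mu\rangle\big]+O(1).\tag{28}$$

If $D_i=0$, then $P(A|S^n)=1$ and $\jmath^0=a_W$. If $D_i>D_0$, then $\imath_W=0$, and $P(A|S^n)\ge\frac12$ on $E=i$ for small $\gamma$ and large $n$. Both claims follow in these two cases. For $0<D_i\le D_0$ we argue in three steps.

*Step 1: the mean information density.* Let $\beta=-L'(D_i)$ and

$$G(s,\hat x)=\sum_yP_{Y|S}(y|s)\,\imath_W(y,\hat x)+\beta d(s,\hat x).$$

Moving mass between two letters in the support of $W(\cdot|s)$ changes $I(\mu,W)+\beta d(\mu,W)$ at a rate equal to $\mu(s)$ times the difference of their $G$ values. By optimality this rate is zero, so $G(s,\hat x)=\jmath_\beta(s)$ on the support. The left side of (28) therefore equals $n\,\mathbb E_R[\langle\jmath_\beta,T_n\rangle-\beta\bar d\,]$. Since $n\bar d\ge nD_i-D_{\max}$ on $A$, this proves (28).

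*Step 2: the probability of the window.* There are a letter $s_0$ and two letters in the support of $W(\cdot|s_0)$ whose distortions differ by some $b\in(0,D_{\max}]$. Write $W(\cdot|s_0)$ as a mixture that gives positive weight to a fair coin toss between these two letters.

Fix $s^n$ with $r=\|T_n-\mu\|\le\gamma$, and sample from $W^n(\cdot|s^n)$. Let $N$ be the number of coin tosses. Let $M$ be the total distortion when each toss is counted at its mean. Then $n\bar d=M+b(K-N/2)$, where $K$ is Binomial$(N,\frac12)$ given $(M,N)$.

For small $\gamma$ and large $n$, Chebyshev's inequality shows that, with probability at least $\frac12$,

$$N\ge\kappa n\qquad\text{and}\qquad|M-nD_i|\le D_{\max}(nr+\sqrt n),$$

where $\kappa$ does not depend on $\gamma$. On this event, let $m$ be the largest integer with $M+b(m-N/2)\le nD_i$. Then $K=m$ implies $A$, and $|m-N/2|\le C(nr+\sqrt n)\le N/4$ if $\gamma$ is small and $n$ is large. By [16, Lemma 17.5.1] and the bound $\log2-H_b(p)\le4(p-\frac12)^2$,

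$$2^{-N}\binom Nm\ge\frac1{\sqrt{2N}}\,e^{-4(m-N/2)^2/N}.$$

Hence $P(A|s^n)\ge\kappa n^{-1/2}e^{-Cnr^2}$. Since $n\,\mathbb E_R\|T_n-\mu\|^2=O(1)$, (26) gives

$$D_{\rm KL}(R\|P)\le\tfrac12\log n+O(1).\tag{29}$$

*Step 3: cancelling the logarithm.* The law $R$ is supported on $A$, so the chain rule gives

$$D_{\rm KL}(R_{Y^n\hat X^n}\|P_{Y^n\hat X^n})\le D_{\rm KL}(R\|P)+\mathbb E_R\log P(A|Y^n,\hat X^n).\tag{30}$$

Because $D_i$ is concealed, there is a pair $(y,\hat x)$ of positive probability given which $d(S,\hat X)$ has positive variance. Let $N'$ count the occurrences of this pair. Under $P$, the letter distortions are independent given $(Y^n,\hat X^n)$. The Berry–Esseen theorem, applied to these $N'$ positions, yields $P(A|Y^n,\hat X^n)\le C/\sqrt{N'}$.

For a suitable $\kappa$, we have $P[N'<\kappa n]\le e^{-\kappa n}$. Data processing and (29) then give

$$R[N'<\kappa n]\le\frac{D_{\rm KL}(R\|P)+\log2}{\kappa n}=O\Big(\frac{\log n}n\Big).$$

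The logarithm in (30) is never positive, so its expectation is at most $-\frac12\log n+O(1)$. Together with (29), this proves (27).

Finally, $I(Y^n;\hat X^n)\le\log(k+1)+I(Y^n;\hat X^n|E)$. Combining (13), (27), (28) and (12), we get

$$I(Y^n;\hat X^n)\le n\,\mathbb E\big[L(D)+\langle\jmath^D,T_n-\mu\rangle\big]+O(1)\le n\Phi_n(\rho)+O(1).$$

**Converse:** Take any mechanism. Suppose that $D\ge\bar d$ is generated from $\bar d$ and fresh randomness, and has a law $\rho'$ on $\mathcal D_*$. Choose $B\in\mathcal B(D)$ as a function of $D$. Lemma 3 and (12) give, uniformly in $\rho'$,

$$\tfrac1nI(Y^n;\hat X^n)\ge\mathbb E\big[L(D)+\langle\jmath^D,T_n-\mu\rangle\big]-\frac{\log k}n\ge\Phi_n(\rho')-\frac Cn.\tag{31}$$

For the CDF bound we can take $\rho'=\rho=\rho_g$, which settles that case.

For the cost constraint, round $\bar d$ up to $\mathcal D_*$. This does not change its cost, since $f$ is left-continuous. Thus $\rho'$ is feasible for the linear program that minimizes $\int L\,d\rho$ over the laws in $\mathcal C_t$ supported on $\mathcal D_*$. By the same rounding, this program has value $L^*(t)$.

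In a finite linear program with an optimal solution, the optimality gap of a feasible point is at least a fixed positive multiple of its distance to the optimal set [15]. So there is an optimal $\rho''$ with $\int L\,d\rho'\ge L^*(t)+\kappa\epsilon$, where $\epsilon=\|\rho'-\rho''\|$. Changing $D$ on an event of probability at most $\epsilon$ and applying Cauchy–Schwarz gives $|\Gamma(\rho')-\Gamma(\rho'')|\le C\sqrt\epsilon$.

The same estimate shows that $\Gamma$ is continuous on the laws on $\mathcal D_*$. Let $\rho$ minimize it over the optimal set. Then

$$\Phi_n(\rho')\ge\Phi_n(\rho)+\kappa\epsilon-C\sqrt{\epsilon/n}\ge\Phi_n(\rho)-O(1/n).$$

With (31) and achievability, this gives $L^{(G)}(n,t,f)=L^*(t)+\Gamma(\rho)/\sqrt n+O(1/n)$. Comparison with Theorem 1 shows that $\Gamma(\rho)=\Gamma(t,f)$.

**Hamming distortion:** Let $W$ be any channel optimal at $D\in(0,D_0]$. Given each $y$, the pair $(X,\hat X)$ must be a maximal coupling of its marginals. Otherwise the distortion could be lowered without changing $P_{Y\hat X}$, contradicting the strict decrease of $L$.

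Since $D>0$ and $P_{X,Y}$ has full support, some $(x,y)$ satisfies $P_{\hat X|Y}(x|y)>P_{X|Y}(x|y)>0$. Given $Y=y$ and $\hat X=x$, the distortion is zero with probability $P_{X|Y}(x|y)/P_{\hat X|Y}(x|y)\in(0,1)$. It is therefore not a function of $(Y,\hat X)$, and every regular level is concealed. ∎

## VI. Conclusion

We have determined the $n^{-1/2}$ term of the optimal leakage under both distortion constraints of [1]. The first-order problem selects a law for the distortion, and the second-order problem selects how that law is coupled to the type of the dataset. For step constraints at concealed levels, these two terms give the total leakage up to a constant.

We have not determined that constant, nor the coefficient of $\log n$ for smooth $g$ or at levels that are not concealed. When the $n^{-1/2}$ coefficient vanishes, or the hypotheses of Theorem 1 fail, Theorem 4 still gives the leakage to within $O(n^{-1}\log n)$, but it does not identify smaller terms.
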